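# Sharp growth conditions for the error tolerance in inexact logarithmic-quadratic proximal hybrid methods

Claude

*Autonomous unpublished manuscript*

**Abstract** Yuan's criterion for the inexact logarithmic-quadratic proximal (LQP) method restricts the error in the direction of the step, but lets its norm be of the order of $r$ times the step, for any constant $r$. This paper determines how fast $r$ may grow during the iteration. We consider solvable complementarity problems with continuous monotone mappings, proximal parameters in a fixed compact subinterval of $(0,\infty)$, and nondecreasing tolerances $r_k\ge2$. Convergence is required for all problems and all errors that the criterion accepts. For both the descent method and the prediction–correction method, convergence in finite dimensions holds if and only if $\sum r_k^{-4}=\infty$. Weak convergence in $L^2$ spaces holds if and only if $r_k=O(\log k)$. In finite dimensions, the proximal residual divided by the initial distance to the solution set tends to zero uniformly over problems and dimensions if and only if $r_k=o(\log k)$. For gradient mappings, the condition for weak convergence is $\sum r_k^{-2}=\infty$ in finite and infinite dimensions alike.

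**Keywords** Nonlinear complementarity problems · Logarithmic-quadratic proximal · Inexact criterion · Unbounded relative error · Weak convergence

## 1 Introduction

Let $H=L^2(\Omega)$ be the real Hilbert space over a $\sigma$-finite measure space, and let $H_+$ be its cone of nonnegative functions. The nonlinear complementarity problem (NCP) asks for $x\in H$ with

$$x\ge0,\qquad F(x)\ge0,\qquad \langle x,F(x)\rangle=0. \tag{1.1}$$

The classical case is $H=\mathbb R^n$. Cones of nonnegative functions occur, for instance, in time-dependent traffic equilibrium [7]. Our standing assumptions are that $F:H_+\to H$ is continuous and monotone, and that the set $\mathcal X^*$ of solutions is not empty.

The proximal point algorithm (PPA) [14] replaces (1.1) by a sequence of strongly monotone NCPs. The logarithmic-quadratic proximal (LQP) method [1] replaces it by a sequence of equations. Given $x^k$, its inexact version finds $\tilde x^k>0$ with

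$$c_kF(\tilde x^k)+\tilde x^k-(1-\mu)x^k-\mu\,(x^k)^2/\tilde x^k=\xi^k, \tag{1.2}$$

where the operations are pointwise and $\xi^k$ is the error.

The early analyses [1,14] required summable errors. Solodov and Svaiter [15] proved that PPA converges weakly in Hilbert space under a fixed relative tolerance, provided that a projection step is added. Burachik and Svaiter [6] brought relative tolerances to LQP-type methods. Yuan [16] then proposed the two-part criterion

$$|\langle\xi^k,x^k-\tilde x^k\rangle|\le\eta\|x^k-\tilde x^k\|^2,\qquad \|\xi^k\|\le r(1+\mu)\|x^k-\tilde x^k\|, \tag{1.3}$$

and proved convergence in $\mathbb R^n$ of two hybrid methods based on it. Here $\eta<1$, but the constant $r$ may be as large as one likes. Later work on inexact proximal methods includes best-iterate and ergodic complexity bounds [12], relative errors for warped resolvents [11], and convergence to approximate solutions under bounded absolute errors [10].

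Since every large constant is admissible in (1.3), it is natural to ask how fast $r=r_k$ may tend to infinity. To our knowledge this has not been studied, but there is an obvious guess. The effective step length under (1.3) can be as small as a multiple of $r_k^{-2}$. Brézis and Lions [4] proved that exact PPA converges weakly in Hilbert space if $\sum c_k^2=\infty$, and for subdifferentials if $\sum c_k=\infty$. This suggests the conditions $\sum r_k^{-4}=\infty$ and $\sum r_k^{-2}=\infty$, respectively.

We show that the guess is right in $\mathbb R^n$ and for gradients, and wrong in general. For nondecreasing $r_k\ge2$, and $c_k$ bounded away from $0$ and $\infty$, the exact conditions are as follows.

| Required for all problems and all admissible errors | Necessary and sufficient condition |
|---|---|
| Weak convergence when $F$ is a gradient | $\sum r_k^{-2}=\infty$ |
| Convergence in every $\mathbb R^n$ | $\sum r_k^{-4}=\infty$ |
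| Weak convergence in every $L^2(\Omega)$ | $r_k=O(\log k)$ |
| Decay of the relative residual in $\mathbb R^n$, uniformly in $n$ and $F$ | $r_k=o(\log k)$ |

The first two lines have short proofs. The last two are the main contribution. The logarithm has a simple source. Errors orthogonal to the step can move the iterate from a plane in which $F$ rotates slowly to one in which it rotates twice as fast, while the distance to the solution decreases only by a fraction $O(1/r)$. A component that is slow enough to survive $k$ iterations needs about $\log k$ such moves to produce a residual of order one.

Section 2 states the methods and the main theorem. Section 3 proves a dimension-free residual estimate. The conditions are shown to be sufficient in Sect. 4 and necessary in Sect. 5, and Sect. 6 concludes.

## 2 The hybrid methods with growing tolerance

Fix $\eta,\mu\in(0,1)$, $\gamma\in(0,2)$, $0<\underline c\le\bar c$, and a sequence $2\le r_0\le r_1\le\cdots$. Let $P_+$ be the projection onto $H_+$. Starting from $x^0\in H_+$, the two methods of [16] proceed as follows.

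**Step 0** Choose $c_k\in[\underline c,\bar c]$ and put $\lambda_k=c_k/(1+\mu)$.

**Step 1** (Inexact LQP step) Find $\tilde x^k,s^k\in H_+$ and $\xi^k\in H$ such that, with $\Delta^k=x^k-\tilde x^k$,

$$c_kF(\tilde x^k)-(1+\mu)\Delta^k-s^k=\xi^k,\qquad s^k\tilde x^k=\mu(\Delta^k)^2, \tag{2.1}$$

$$|\langle\xi^k,\Delta^k\rangle|\le\eta\|\Delta^k\|^2,\qquad \|\xi^k\|\le r_k(1+\mu)\|\Delta^k\|. \tag{2.2}$$

**Step 2** (Correction step) Put

$$d^k=\Delta^k+\frac{\xi^k}{1+\mu},\qquad \varphi_k=\frac{\|\Delta^k\|^2+\langle\xi^k,\Delta^k\rangle}{1+\mu},\qquad \alpha_k=\frac{\gamma\varphi_k}{\|d^k\|^2},\qquad h_k=\alpha_k\lambda_k .$$

The *descent method* takes $x^{k+1}=P_+[x^k-\alpha_kd^k]$. The *prediction–correction method* takes $x^{k+1}=P_+[x^k-h_kF(\tilde x^k)]$.

**Remark 2.1** If $\tilde x^k>0$, eliminating $s^k$ from (2.1) gives (1.2). The form (2.1) also makes sense on the boundary of the cone. All our counterexamples have $x^k,\tilde x^k>0$.

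**Remark 2.2** If $\Delta^k=0$, then $x^k$ solves (1.1). A *run* is a sequence generated as above with all $\Delta^k\ne0$. Runs are infinite unless a length is specified.

Let $T=F+N_{H_+}$, where $N_{H_+}$ is the normal cone. The *proximal residual*

$$R(x)=\|x-(I+T)^{-1}x\|$$

is the length of an exact PPA step from $x$. Let $\mathcal E_N$ be the supremum of $R(x^N)/\operatorname{dist}(x^0,\mathcal X^*)$ over all $n$, all problems (1.1) in $\mathbb R^n$, and all runs of length $N$ with $x^0\notin\mathcal X^*$. We call $F$ a *gradient* if there is $\psi:H_+\to\mathbb R$ with

$$\psi(z)\ge\psi(y)+\langle F(y),z-y\rangle\qquad\forall y,z\in H_+. \tag{2.3}$$

**Theorem 2.1** *The following statements hold for each of the two methods.*

(a) *Every run on every problem with a gradient $F$ converges weakly to a solution if and only if $\sum r_k^{-2}=\infty$. Otherwise there is an affine counterexample in $\mathbb R^3$.*

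(b) *Every run on every finite-dimensional problem converges to a solution if and only if $\sum r_k^{-4}=\infty$. Otherwise there is an affine counterexample in $\mathbb R^5$.*

(c) *Every run on every problem converges weakly to a solution if and only if $r_k=O(\log k)$. Otherwise there is a Lipschitz monotone $F$ on $L^2(0,1)$ and a run with no weak limit.*

(d) *$\mathcal E_N\to0$ if and only if $r_k=o(\log k)$.*

We need some standard facts. The first is [13, Theorem 3], and the others can be found in [3].

**Lemma 2.1**

(i) *$T$ is maximal monotone and its set of zeros is $\mathcal X^*$.*

(ii) *If $B$ is maximal monotone and $\tau>0$, then $(I+\tau B)^{-1}$ is everywhere defined and firmly nonexpansive. The Yosida approximation $B_\tau=\tau^{-1}(I-(I+\tau B)^{-1})$ is maximal monotone and satisfies $\langle B_\tau p-B_\tau p',p-p'\rangle\ge\tau\|B_\tau p-B_\tau p'\|^2$. Moreover, $g=B_\tau p$ if and only if $g\in B(p-\tau g)$.*

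(iii) *If $R(x^k)\to0$, every weak cluster point of $\{x^k\}$ lies in $\mathcal X^*$.*

(iv) *A sequence that is Fejér monotone with respect to $\mathcal X^*$, and has all its weak cluster points in $\mathcal X^*$, converges weakly to a point of $\mathcal X^*$.*

The next lemma is the contraction estimate of [16], written for an arbitrary comparison point and with one more term retained. Put $\nu=\mu/(1+\mu)$ and

$$\delta_k=(2-\gamma)\alpha_k\varphi_k+\|x^k-\alpha_kd^k-x^{k+1}\|^2 .$$

**Lemma 2.2** *For both methods and all $z\in H_+$,*

$$\lambda_k\langle F(\tilde x^k),z-\tilde x^k\rangle\ge\varphi_k+\langle d^k,z-x^k\rangle, \tag{2.4}$$

$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2-2h_k\langle F(\tilde x^k),\tilde x^k-z\rangle-\delta_k. \tag{2.5}$$

*There is $C_0\ge1$, depending only on $\eta,\mu,\gamma,\underline c,\bar c$, such that*

$$\frac1{C_0r_k^2}\le h_k\le C_0,\qquad h_k\|\Delta^k\|^2+\|x^{k+1}-x^k\|^2+\frac{\|d^k\|^2}{r_k^4}\le C_0\delta_k. \tag{2.6}$$

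*Every run is Fejér monotone with respect to $\mathcal X^*$, and $\sum\delta_k<\infty$.*

*Proof* We drop the index $k$ and write $x^+=x^{k+1}$. By (2.1),

$$d=\lambda F(\tilde x)-\frac s{1+\mu},\qquad \varphi=\langle d,\Delta\rangle-\nu\|\Delta\|^2. \tag{2.7}$$

Since $\langle s,z-\tilde x\rangle\ge-\mu\|\Delta\|^2$, we obtain (2.4).

For the descent method, the projection inequality gives

$$\|x^+-z\|^2\le\|x-\alpha d-z\|^2-\|x-\alpha d-x^+\|^2.$$

Expand the first term on the right, and use (2.4) and $\alpha^2\|d\|^2=\gamma\alpha\varphi$. This gives (2.5).

For the prediction–correction method, the projection inequality gives

$$\|x^+-z\|^2\le\|x-z\|^2-\|x-x^+\|^2+2h\langle F(\tilde x),z-x^+\rangle .$$

By (2.4) at the point $x^+$, we have $h\langle F(\tilde x),\tilde x-x^+\rangle\le-\alpha\varphi+\alpha\langle d,x-x^+\rangle$. Completing the square gives (2.5) again.

From (2.2) we get

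$$\tfrac{1-\eta}2\|\Delta\|^2\le\varphi\le2\|\Delta\|^2,\qquad(1-\eta)\|\Delta\|\le\|d\|\le2r\|\Delta\|. \tag{2.8}$$

These bounds and $\|x^+-x\|^2\le2\gamma\alpha\varphi+2\|x-\alpha d-x^+\|^2$ imply (2.6). For $z\in\mathcal X^*$ the inner product in (2.5) is nonnegative by monotonicity, which proves the last assertion. □

## 3 A dimension-free residual estimate

Lemma 2.2 can only show that some iterates are nearly solutions. In infinite dimensions we need to control all of them. We compare the run with an auxiliary proximal sequence, in the spirit of the comparison estimates of nonlinear semigroup theory [9]. At each step the comparison point is pulled towards the current iterate, a device used for subgradient methods in [17]. The auxiliary sequence is generated by $T_{1/r}$ rather than by $T$, and this gives the correct dependence on $r$.

Throughout this section, $b=4C_0^2$.

**Lemma 3.1** *Let $0<\tau\le1/r_k$ and $\Lambda\ge1$. For every $p\in H$ and $g=T_\tau p$,*

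$$\|x^{k+1}-p\|^2\le\|x^k-p-h_kg\|^2+\frac b\Lambda h_k\|g\|^2+(\Lambda-1)\delta_k. \tag{3.1}$$

*Proof* Put $z=p-\tau g$, so that $g\in Tz$. Since $F(\tilde x)\in T\tilde x$, monotonicity and (2.5) give

$$\|x^+-z\|^2-\|x-z\|^2\le-2h\langle g,x-z\rangle+2h\langle g,\Delta\rangle-\delta .$$

Replacing $z$ by $p$ on the left adds $2\tau\langle g,x-x^+\rangle$. Also $\langle g,x-z\rangle\ge\langle g,x-p\rangle$. Hence

$$\|x^+-p\|^2\le\|x-p-hg\|^2+2\|g\|\big(h\|\Delta\|+\tau\|x-x^+\|\big)-\delta .$$

By (2.6), $\tau\le\sqrt{C_0h}$, and therefore $h\|\Delta\|+\tau\|x-x^+\|\le\sqrt{bh\delta}$. Finally, $2\|g\|\sqrt{bh\delta}\le(b/\Lambda)h\|g\|^2+\Lambda\delta$. □

**Theorem 3.1** *Let $0\le j<N$, $\Lambda\ge1$, $r=r_N$ and $D=\operatorname{dist}(x^0,\mathcal X^*)$. Every run of length at least $N$ satisfies*

$$R(x^N)^2\le5\Lambda\left[\Big(1+\frac{N-j}{br^2}\Big)^{-\Lambda/(br+2\Lambda)}D^2+(\Lambda-1)\sum_{k=j}^{N-1}\delta_k\right]. \tag{3.2}$$

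*Proof* Put

$$\tau=\frac1r,\qquad S_k=C_0+\sum_{i=k}^{N-1}h_i,\qquad L_k=\Big(\frac b\Lambda+2\tau\Big)S_k,\qquad\theta_k=\frac{2\tau h_k}{L_k}\in(0,1).$$

Let $p^j$ be the solution nearest to $x^0$. For $j\le k<N$, define $p^{k+1}$ by

$$p^{k+1}+h_kT_\tau p^{k+1}=p^k+\theta_k(x^k-p^k).$$

Write $g^k=T_\tau p^k$, $u^k=x^k-p^k$ and $\Phi_k=\|u^k\|^2+L_k\|g^k\|^2$. Then $g^j=0$ and $\Phi_j\le D^2$.

Lemma 3.1 with $p=p^{k+1}$ gives

$$\|u^{k+1}\|^2\le(1-\theta_k)^2\|u^k\|^2+\frac b\Lambda h_k\|g^{k+1}\|^2+(\Lambda-1)\delta_k. \tag{3.3}$$

By Lemma 2.1(ii),

$$\begin{aligned}\tau\|g^{k+1}-g^k\|^2&\le\langle g^{k+1}-g^k,\theta_ku^k-h_kg^{k+1}\rangle\\&\le\theta_k\|u^k\|\,\|g^{k+1}-g^k\|-\tfrac{h_k}2\big(\|g^{k+1}\|^2-\|g^k\|^2\big).\end{aligned}$$

Consequently,

$$\|g^{k+1}\|^2\le\|g^k\|^2+\frac{\theta_k^2}{2\tau h_k}\|u^k\|^2=\|g^k\|^2+\frac{\theta_k}{L_k}\|u^k\|^2. \tag{3.4}$$

Since $L_{k+1}+bh_k/\Lambda=(1-\theta_k)L_k$, inequalities (3.3) and (3.4) combine to give

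$$\Phi_{k+1}\le(1-\theta_k)\Phi_k+(\Lambda-1)\delta_k .$$

From $S_k\le2S_{k+1}$ we get $2h_k/S_k\ge\ln(S_k/S_{k+1})$. Therefore

$$\sum_{k=j}^{N-1}\theta_k\ge\frac\Lambda{br+2\Lambda}\ln\frac{S_j}{C_0}\ge\frac\Lambda{br+2\Lambda}\ln\Big(1+\frac{N-j}{br^2}\Big),$$

and $\Phi_N$ is at most the bracket in (3.2).

Let $z=p^N-\tau g^N$. Then $z=(I+T)^{-1}(z+g^N)$, so $R(z)\le\|g^N\|$. As $R$ is 1-Lipschitz, $R(x^N)\le\|u^N\|+2\|g^N\|$. Since $L_N\ge1/\Lambda$, the Cauchy–Schwarz inequality gives $R(x^N)^2\le(1+4/L_N)\Phi_N\le5\Lambda\Phi_N$. □

## 4 Convergence

We now prove the sufficiency assertions of Theorem 2.1.

**Theorem 4.1** *If $r_k=o(\log k)$, then $\mathcal E_N\to0$. If $r_k=O(\log k)$, then every run satisfies $R(x^k)\to0$ and converges weakly to a solution.*

*Proof* Taking $\Lambda=1$ and $j=0$ in (3.2) gives

$$\mathcal E_N^2\le5\Big(1+\frac N{br_N^2}\Big)^{-1/(br_N+2)},$$

which tends to zero when $r_N=o(\log N)$.

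Suppose that $r_N\le C\ln N$ for large $N$. Fix $\Lambda$ and take $j=\lfloor N/2\rfloor$. The sum in (3.2) tends to zero because $\sum\delta_k<\infty$. Hence

$$\limsup_{N\to\infty}R(x^N)^2\le5\Lambda D^2e^{-\Lambda/(bC)} .$$

Letting $\Lambda\to\infty$ gives $R(x^N)\to0$. Parts (iii) and (iv) of Lemma 2.1 complete the proof. □

**Theorem 4.2** *If $H$ is finite-dimensional and $\sum r_k^{-4}=\infty$, every run converges to a solution.*

*Proof* By (2.6), $\sum r_k^{-4}\|d^k\|^2<\infty$. Along some subsequence, therefore, $d^k\to0$ and $x^k$ converges to a point $x^\infty$. By (2.8), $\tilde x^k\to x^\infty$ along the same subsequence. Passing to the limit in (2.4) gives $\langle F(x^\infty),z-x^\infty\rangle\ge0$ for all $z\in H_+$. Thus $x^\infty\in\mathcal X^*$, and Fejér monotonicity gives $x^k\to x^\infty$. □

**Theorem 4.3** *If $F$ is a gradient and $\sum r_k^{-2}=\infty$, every run converges weakly to a solution.*

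*Proof* By (2.3), $\psi$ is convex and weakly lower semicontinuous. As $F$ is continuous, the minimizers of $\psi$ are the points of $\mathcal X^*$. Normalize $\min\psi=0$ and put $a_k=\psi(\tilde x^k)+\|\Delta^k\|^2$. From (2.3) and (2.5),

$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2+2h_k\big(\psi(z)-\psi(\tilde x^k)\big)-\delta_k. \tag{4.1}$$

Taking $z\in\mathcal X^*$ and using (2.6), we obtain $\sum h_ka_k<\infty$, while $\sum h_k=\infty$.

For large $N$, let $i$ be the largest index with $\sum_{k=i}^{N-1}h_k\ge1$. This sum is at most $1+C_0$, and $i\to\infty$ with $N$. Choose $j=j(N)\in[i,N)$ that minimizes $a_j$. Then $a_j\le\sum_{k\ge i}h_ka_k\to0$. Summing (4.1) from $j$ to $N-1$ with $z=\tilde x^j$ gives

$$\|x^N-\tilde x^j\|^2\le2(1+C_0)a_j\to0 .$$

Since $\psi(\tilde x^j)\to0$, every weak cluster point of $\{x^N\}$ minimizes $\psi$. Now apply Lemma 2.1(iv). □

## 5 Counterexamples

We construct the counterexamples for an unconstrained model, whose orbits can be reproduced exactly by both methods.

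Let $E$ be a real Hilbert space, and let $G:E\to E$ be monotone and 2-Lipschitz with $G(0)=0$. Put $\gamma'=\gamma/(1+\mu)$. Let $\rho\ge2$, and let $K$ be a skew-adjoint operator with $\|\rho^{-2}I+K\|\le1/4$. The *$(\rho,K)$-step* maps $z$ to $z^+$, where

$$v=G(z-e),\qquad e=(\rho^{-2}I+K)v,\qquad z^+=z-\ell v,\qquad \ell=\gamma'\rho^{-2}. \tag{5.1}$$

This step uses a resolvent with a nonsymmetric preconditioner; compare [5]. We call it *idle* if $K=0$. It has three properties.

1. The vector $v=v(z)$ is the fixed point of a contraction with factor $1/2$, and $\|v\|\le4\|z\|$. If $v=0$, then $G(z)=0$ and all later steps fix $z$.
2. Since $K$ is skew, $\langle v,e\rangle=\rho^{-2}\|v\|^2$ and $\langle v(z)-v(z'),z-z'\rangle\ge\rho^{-2}\|v(z)-v(z')\|^2$. As $\ell<2\rho^{-2}$, the step is nonexpansive. It fixes $0$.
3. If $G$ and $K$ split along an orthogonal decomposition of $E$, so does the step. The norm of each component is then nonincreasing.

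Put $\bar\rho_k=\max\{2,r_k/2\}$. We use $c_k\equiv\underline c$ and write $\lambda=\underline c/(1+\mu)$.

**Lemma 5.1** *Let $\{z_k\}$ be a finite or infinite orbit of $(\rho_k,K_k)$-steps with $\rho_k\le\bar\rho_k$ and $v_k\ne0$. Assume one of the following.*

(A) *$E=\mathbb R^n$ and $\|e_k\|\le\|v_k\|/(2\rho_k)$. In this case let $H=\mathbb R^{2n+1}$ and $\iota z=2^{-1/2}(z,-z,0)$.*

(B) *$E$ is a closed subspace of $L^2(0,1)$ consisting of functions with mean zero, $\sup_k\|z_k\|_\infty<\infty$, and $\|e_k\|_\infty\le3\|v_k\|/(4\rho_k)$. In this case let $H=L^2((0,1)^2)$ and $(\iota z)(t,t')=z(t)$.*

*Let $F=\lambda^{-1}\iota G\iota^*$. For every sufficiently large constant $X$, each method has a run that starts at $X\mathbf 1+\iota z_0$ and satisfies $\iota^*x^k=z_k$ and $x^k,\tilde x^k\ge X/2$. The point $X\mathbf 1$ is a solution.*

*Proof* The map $\iota$ is an isometry and $\iota^*\mathbf1=0$. So $F$ is monotone and Lipschitz, and $F(X\mathbf1)=0$. We show by induction that

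$$x^k=\chi^k+\iota z_k,\qquad \iota^*\chi^k=0,\qquad\chi^k\ge X,$$

with $\chi^k$ constant in case (B). We drop the index. All $O$-terms below are uniform in $k$.

Put $\sigma_0=\|v\|/\rho$, so that $0<\sigma_0\le2\|z_0\|$. Fix a small $\varsigma\le1/10$. For each $\sigma$ with $|\sigma/\sigma_0-1|\le\varsigma$ we construct $\Delta$, continuously in $\sigma$, such that $\tilde x=x-\Delta$ and $s=\mu\Delta^2/\tilde x$ satisfy

$$\iota^*\Delta=e,\qquad\|\Delta\|=\sigma,\qquad\tilde x\ge X/2,\qquad\iota^*s=0,\qquad\|s\|\le2\sigma^2/X. \tag{5.2}$$

In case (A), put $\Delta_i=\sqrt2\,\vartheta_ie_i$ and $\Delta_{n+i}=-\sqrt2\,(1-\vartheta_i)e_i$ for $i\le n$. By the intermediate value theorem, some $\vartheta_i\in[0,1]$ gives $s_i=s_{n+i}$. These $2n$ entries do not depend on $\sigma$, and their norm is at most $\sqrt2\|e\|<\sigma$. Choose the last entry positive so that $\|\Delta\|=\sigma$. Then (5.2) holds for large $X$.

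In case (B), the equation $Y^2=(\sigma^2/\chi)(x(t)-Y)$ has two roots $Y_\pm(t)=\pm\sigma(1+O(1/X))$. For large $X$ they enclose $e(t)$. Let $\Delta(t,t')=Y_+(t)$ if

$$t'<\frac{e(t)-Y_-(t)}{Y_+(t)-Y_-(t)},$$

and $\Delta(t,t')=Y_-(t)$ otherwise. Then $\int\Delta\,dt'=e$, and $s=\mu\sigma^2/\chi$ is constant. Also $\|\Delta\|^2=(\sigma^2/\chi)\int(x-e)\,dt=\sigma^2$. So (5.2) holds again.

Define $\xi$ by (2.1). We have $\lambda F(\tilde x)=\iota v$. By (2.7) and (5.2),

$$\langle d,\Delta\rangle=\sigma_0^2\big(1+O(1/X)\big),\qquad\|d\|^2=\sigma_0^2\big(\rho^2+O(1/X)\big),\qquad\frac{\rho^2\alpha}\gamma=1-\nu\frac{\sigma^2}{\sigma_0^2}+O(1/X).$$

For large $X$, some $\sigma$ in our range therefore gives $\rho^2\alpha/\gamma=1-\nu$, that is, $\alpha=\ell$.

Now $\xi=(1+\mu)(d-\Delta)$. If $\varsigma$ is chosen small and then $X$ large, we obtain

$$|\langle\xi,\Delta\rangle|=O(\varsigma+1/X)\,\sigma^2\le\eta\sigma^2,\qquad\|d-\Delta\|^2\le\tfrac43(\rho^2-1)\sigma^2\le r^2\sigma^2 .$$

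This is (2.2). The point to be projected in Step 2 is $\chi+\ell s/(1+\mu)+\iota z^+$ for the descent method and $\chi+\iota z^+$ for the prediction–correction method. Both are at least $X/2$, so the projection leaves them unchanged. This completes the induction. □

A *plane of frequency $\omega$* is a copy of $\mathbb C=\mathbb R^2$ on which a given skew operator $A$ acts as multiplication by $i\omega$. If $G=A$ on such a plane, an idle step gives

$$z^+=\frac{1+i(1-\gamma')\omega\rho^{-2}}{1+i\omega\rho^{-2}}\,z,\qquad\text{so}\qquad|z^+|^2\ge\frac{|z|^2}{1+\omega^2\rho^{-4}}. \tag{5.3}$$

**Theorem 5.1** *The conditions in Theorem 2.1(a) and (b) are necessary.*

*Proof* Use idle steps with $\rho_k=\bar\rho_k$, starting from $z_0=1$. They satisfy (A).

For (a), take $E=\mathbb R$ and $G(z)=z$. Then $z_{k+1}=(1-\gamma'/(\rho_k^2+1))z_k$, which stays away from $0$ if $\sum r_k^{-2}<\infty$. The mapping $F$ of Lemma 5.1 is the gradient of a convex quadratic on $\mathbb R^3$.

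For (b), take $E=\mathbb C$ and $G(z)=iz$. By (5.3), $z_k$ stays away from $0$ if $\sum r_k^{-4}<\infty$.

In both cases every cluster point $\bar x$ of the run satisfies $\bar x>0$ and $F(\bar x)\ne0$, so it is not a solution. □

The remaining examples use $K$ to steer the orbit along prescribed curves.

**Lemma 5.2** *Let $u:[0,t_*]\to E$ be of class $C^2$. Let $K(t)$ be skew operators with $\|\rho^{-2}I+K(t)\|\le1/4$ and $\|G(u+K\dot u)+\dot u\|\le\varepsilon$ on $[0,t_*]$. Apply the $(\rho,K(k\ell))$-steps for $0\le k<n=\lfloor t_*/\ell\rfloor$. Then $\|z_k-u(k\ell)\|$ for $k\le n$, and also $\|z_n-u(t_*)\|$, exceed $\|z_0-u(0)\|$ by at most the tracking error*

$$4\rho^{-2}\sup\|\dot u\|+2t_*\big(\varepsilon+\rho^{-2}\sup\|\ddot u\|\big). \tag{5.4}$$

*Proof* Put $\hat z=u-\rho^{-2}\dot u$. The contraction that defines $v(\hat z)$ maps $-\dot u$ to $G(u+K\dot u)$, so $\|v(\hat z)+\dot u\|\le2\varepsilon$. Also

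$$\|\hat z(t+\ell)-\hat z(t)-\ell\dot u(t)\|\le(\ell^2/2+\ell\rho^{-2})\sup\|\ddot u\|\le2\ell\rho^{-2}\sup\|\ddot u\| .$$

Thus the step maps $\hat z(t)$ to within $2\ell(\varepsilon+\rho^{-2}\sup\|\ddot u\|)$ of $\hat z(t+\ell)$. Since the steps are nonexpansive, these local errors at most add up. Passing between $\hat z$ and $u$ at both ends, and from $n\ell$ to $t_*$, costs at most the first term of (5.4). □

**Lemma 5.3** *Let $A$ be a skew operator on $E$. Let $P\perp Q$ be finite orthogonal sums of planes with frequencies in $[\omega,M\omega]\subset(0,1]$. For unit vectors $p\in P$ and $q\in Q$, and for $a>0$ and $\rho\ge4$, put*

$$u(t)=ae^{-tA}(p\cos\theta t+q\sin\theta t),\qquad\theta=\frac{\omega^2}{4M\rho},\qquad0\le t\le t_*=\frac\pi{2\theta}.$$

*There are skew operators $K(t)$ with range in $P\oplus Q$ such that, with $y=u+K\dot u$,*

$$Ay+\dot u=0,\qquad\|K\|\le\frac1{4M\rho},\qquad\|y-u\|\le\frac a{4M\rho}.$$

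*If $\|G(y)-Ay\|\le\varepsilon$ on $[0,t_*]$, the tracking error is at most $60M^3a/\rho+2t_*\varepsilon$.*

*Proof* Put $u^\perp=ae^{-tA}(-p\sin\theta t+q\cos\theta t)$. Then $\dot u=-Au+\theta u^\perp$. The two terms are orthogonal, so $\|\dot u\|\ge\omega a$. Inverting $A$ on $P\oplus Q$, define

$$y=-A^{-1}\dot u,\qquad g=y-u=-\theta A^{-1}u^\perp .$$

Then $\|g\|\le\theta a/\omega$. Moreover $g\perp\dot u$, because $A^{-1}$ is skew and $\|u\|$ is constant. The skew operator

$$Kz=\frac{\langle\dot u,z\rangle g-\langle g,z\rangle\dot u}{\|\dot u\|^2}$$

satisfies $K\dot u=g$ and $\|K\|=\|g\|/\|\dot u\|\le\theta/\omega^2$. For the last assertion, insert $\|\dot u\|\le2M\omega a$ and $\|\ddot u\|\le4M^2\omega^2a$ into (5.4). □

We call this sequence of steps a *transfer* from $P$ to $Q$. Its steps satisfy the inequality in (A).

**Theorem 5.2** *If $\limsup r_k/\ln k>0$, then $\limsup\mathcal E_N>0$.*

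*Proof* There are $\kappa>0$ and arbitrarily large $N$ with $r_N\ge\kappa\ln N$. For such an $N$, let $n=\lceil\log_2N\rceil$. Take $G=A$ on a sum of planes with frequencies $2^{-n},2^{-n+1},\dots,1$.

Start with a unit vector in the slowest plane and make $N$ idle steps with $\rho=2$. By (5.3), its length remains at least $1/2$. Then make $n$ transfers with $\rho=r_N/2$ and $M=2$, each from the current plane to the next faster one. The two planes of a transfer evolve independently of the others, and the receiving plane starts at zero. So the final component in the plane of frequency $1$ has length at least

$$\tfrac12(1-960/r_N)^n .$$

This is bounded below by a positive constant as $N\to\infty$ along the chosen indices.

Apply Lemma 5.1(A). We obtain a run of some length $N'\ge N$ with $\operatorname{dist}(x^0,\mathcal X^*)\le1$. For large $X$ the constraints are inactive in the resolvent of $T$ at $x^{N'}$, so

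$$R(x^{N'})=\|z_{N'}-(I+\lambda^{-1}A)^{-1}z_{N'}\| .$$

This is at least $(1+\lambda^2)^{-1/2}$ times the length of the component of frequency $1$. □

To prevent weak convergence, one orbit must climb to the same plane infinitely often. Between climbs it must wait, possibly for a very long time, until $r_k/\ln k$ is large again. Descending to a low frequency by transfers could lose too much length. We use a nonlinear monotone term instead, which stops a rotation with almost no loss. Slowing down at a nearly constant distance from the solution is also a feature of the counterexamples to strong convergence in [2,8].

**Theorem 5.3** *If $\limsup r_k/\ln k=\infty$, there is a solvable NCP in $L^2(0,1)$, with $F$ monotone and Lipschitz, on which each method has a run with no weak limit.*

*Proof* All constants in $O$-terms in this proof are absolute.

*The parameters.* Let $M_0$ be a large power of $2$ and put $M_m=4^mM_0$. We choose indices $N_0<N_1<\cdots$ with

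$$N_m\ge M_m^2,\qquad\varrho_m:=r_{N_m}/2\ge M_m^4\ln N_m. \tag{5.5}$$

The hypothesis allows $N_m$ to be arbitrarily large, and one more lower bound on it is imposed in stage (iii) below. For $m\ge1$ put

$$n_m=\lceil2\log_2N_m\rceil,\qquad\omega_m=2^{-n_m},\qquad\beta_m=\varrho_{m-1}^{-3/2}.$$

Then

$$N_mM_m\omega_m\le1/M_m,\qquad\varrho_{m-1}\ge M_m^2,\qquad n_m\le4\ln N_m. \tag{5.6}$$

*The space.* Let $E$ be the orthogonal sum of a plane $P_0$ of frequency $1$ and, for each $m\ge1$, the following spaces:

- a plane $W_m$ of frequency $1$;
- a space $V_m=\mathbb C^{M_m}$, whose planes have frequencies $\omega_m,2\omega_m,\dots,M_m\omega_m$;
- planes $P_{m,j}$ of frequency $2^{-j}$, for $1\le j\le n_m$.

This defines a skew operator $A$ with $\|A\|\le1$. Let $f_m\in V_m$ be the unit vector with $j$th coordinate $\big[\frac2{M_m}\big(1-\frac j{M_m+1}\big)\big]^{1/2}$. Since the Fejér kernel is nonnegative,

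$$\langle f_m,e^{-tA}f_m\rangle=\frac2{M_m}\sum_{j=1}^{M_m}\Big(1-\frac j{M_m+1}\Big)\cos(j\omega_mt)\ge-\frac1{M_m}\qquad\forall t. \tag{5.7}$$

We realize $E$ in $L^2(0,1)$, using different Rademacher functions for each listed space. Each single plane is spanned by two of them. For $V_m$, use $\log_2M_m$ of them to cut $(0,1)$ into $M_m$ sets $I_j$ of equal measure, and take two more, $\epsilon$ and $\epsilon'$. The $j$th plane of $V_m$ is spanned by $\sqrt{M_m}\,\mathbf1_{I_j}\epsilon$ and $\sqrt{M_m}\,\mathbf1_{I_j}\epsilon'$. All these spanning functions are orthonormal and have mean zero. Furthermore,

$$\|e^{-tA}f_m\|_\infty\le2,\qquad\|z\|_\infty\le\sqrt{2n}\,\|z\|, \tag{5.8}$$

where the second bound holds for $z$ in a sum of listed spaces that contains $n$ planes in total.

*The mapping.* For $y\in W_m\oplus V_m$, let $w$ be its $W_m$-component and let $\zeta=\langle f_m,y\rangle+2/M_m$. Consider all pairs $(y,g)$ with

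$$\zeta\ge0,\qquad g=\beta_m(\zeta q-|w|f_m),\qquad q\in W_m,\quad|q|\le1,\quad\langle q,w\rangle=|w|. \tag{5.9}$$

They form a monotone set, because

$$\langle g-g',y-y'\rangle=\beta_m\big[\zeta(|w'|-\langle q,w'\rangle)+\zeta'(|w|-\langle q',w\rangle)\big]\ge0 .$$

Extend this set to a maximal monotone operator on $W_m\oplus V_m$, and let $B^{(m)}$ be its Yosida approximation with parameter $1$. Then $B^{(m)}$ is monotone and 1-Lipschitz, and $B^{(m)}(y+g)=g$ for the pairs (5.9). Consequently, whenever $\zeta\ge0$,

$$\|B^{(m)}(y)\|\le2\beta_m(\zeta+|w|),\qquad\text{and}\qquad B^{(m)}(y)=0\ \text{ if }w=0. \tag{5.10}$$

Let $G=A+\bigoplus_mB^{(m)}$. It is monotone and 2-Lipschitz with $G(0)=0$. It splits along the spaces $P_0$, $W_m\oplus V_m$ and $P_{m,j}$.

*The orbit.* Start in $P_0$ and make $N_0$ idle steps with $\rho=2$. Scale $z_0$ so that $\|z_{N_0}\|=1$. From then on $\|z_k\|\le1$.

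The orbit continues in cycles $m=1,2,\dots$. At the start of cycle $m$, the $P_0$-component has length $a\in[1/2,1]$, and all components of index at least $m$ vanish. The spaces of index less than $m$ receive only idle steps from then on, and they do not affect the others. Write $M,\omega,\beta,f$ for $M_m,\omega_m,\beta_m,f_m$. In stages (i)–(iv) we apply Lemma 5.2 in $P_0\oplus W_m\oplus V_m\oplus P_{m,n_m}$ and carry the errors forward.

(i) With $\rho=\varrho_{m-1}$, transfer the $P_0$-component to $W_m$. Both frequencies equal $1$, so $t_*=2\pi\rho$. By (5.10), $\varepsilon=O(\beta)$. The tracking error is $O(1/\rho+\rho\beta)=O(1/M)$. The curve ends at $aq_0$ for a unit vector $q_0\in W_m$.

(ii) Keep $\rho$ and take $K=0$. For $0\le t\le t_*=\pi/(2\beta)$, put $q(t)=e^{-tA}q_0$ and

$$y=aq\cos\beta t+(a\sin\beta t-2/M)f,\qquad g=\beta a(q\sin\beta t-f\cos\beta t),\qquad u=y+g .$$

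The pair $(y,g)$ satisfies (5.9), so $G(u)=Au+g$. Differentiation gives

$$G(u)+\dot u=\langle u,f\rangle Af+\beta^2a(q\cos\beta t+f\sin\beta t).$$

Thus $\varepsilon\le2M\omega+\beta^2$, while $\dot u$ and $\ddot u$ are $O(1)$. The curve starts within $O(1/M)$ of $aq_0$ and ends within $O(1/M)$ of $af$. Its tracking error is

$$O(\beta+\rho^{-2}\beta^{-1}+t_*M\omega)=O(1/M+t_*M\omega).$$

(iii) The number of steps made so far, and the time $t_*$ of stage (ii), do not depend on $N_m$. We choose $N_m$ larger than both. By (5.6), the error in stage (ii) is then $O(1/M)$. Continue with idle steps until iteration $N_m$, tracking the constant curve $u=af$. By (5.10), $\varepsilon\le M\omega$, so the tracking error is at most $2N_mM\omega\le2/M$. In particular, *the $P_0$-component of $z_{N_m}$ is $O(1/M_m)$.*

(iv) Switch to $\rho=\varrho_m$, which is allowed because $r_k$ is nondecreasing. Transfer from $V_m$ to $P_{m,n_m}$, with $p=f$. The frequencies lie in $[\omega,M\omega]$. The points $y(t)$ of Lemma 5.3 have $w=0$, and by (5.7),

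$$\langle f,y(t)\rangle\ge-\frac1M-\frac1{4M\rho}\ge-\frac2M .$$

Hence $G(y)=Ay$ by (5.10). The tracking error is at most $60M^3/\varrho_m=O(1/M)$.

(v) With the same $\rho$, make the transfers $P_{m,n_m}\to\cdots\to P_{m,1}\to P_0$. Each time, apply Lemmas 5.2 and 5.3 in the two planes concerned, starting the curve at the actual component in the first plane. Every transfer except the last loses at most $480/\varrho_m$ in length and leaves at most this much behind. The last has an additional error $O(1/M)$, from what remained in $P_0$. By (5.5) and (5.6), these errors sum to $O(1/M)$.

At the end of the cycle, the $P_0$-component therefore has length at least $a-O(1/M_m)$. For large $M_0$ these losses sum to less than $1/2$, so the construction continues indefinitely. The length of the $P_0$-component of $z_k$ has lower limit $0$ and upper limit at least $1/2$. Since $P_0$ is finite-dimensional, $\{z_k\}$ has no weak limit. In particular, no $v_k$ vanishes.

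*Verification of (B).* The reference curves are uniformly bounded in $L^\infty$ by (5.8). In stages (i)–(iv), the deviation from them has norm $O(1/M_m)$ and lies in $M_m+3$ planes, so its supremum norm is $O(M_m^{-1/2})$. The same bound holds at all later times for what remains in $W_m\oplus V_m$. In stage (v) only two planes are active at a time, and the lengths left in the planes $P_{m,j}$ sum to $O(1/M_m)$. Since $\sum M_m^{-1/2}<\infty$, we get $\sup_k\|z_k\|_\infty<\infty$.

In the first $N_0$ steps, $\|e\|_\infty\le\sqrt2\|v\|/4\le3\|v\|/8$, as required. While $\rho=\varrho_m$ is in use, $v$ lies in listed spaces that contain at most $8M_m+4m\ln N_m\le\rho$ planes. By (5.8),

$$\|\rho^{-2}v\|_\infty\le\sqrt2\,\rho^{-3/2}\|v\|\le\frac{\|v\|}{4\rho}.$$

Each of our transfers involves at most $2M$ planes, where $M\in\{1,2,M_m\}$ is its parameter in Lemma 5.3. Hence

$$\|Kv\|_\infty\le\frac{2\sqrt M}{4M\rho}\|v\|\le\frac{\|v\|}{2\rho}.$$

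Adding the two bounds gives the inequality in (B).

Lemma 5.1 now gives a run of each method with $\iota^*x^k=z_k$, and these runs have no weak limit. A measure-preserving isomorphism between $(0,1)^2$ and $(0,1)$ carries the example to $L^2(0,1)$. □

Theorems 4.1–4.3 and 5.1–5.3 together prove Theorem 2.1.

## 6 Conclusion

For nondecreasing tolerances $r_k\ge2$ and proximal parameters bounded away from zero and infinity, we have found the exact growth that the two-part criterion permits. In each finite dimension, $r_k$ may grow like $k^{1/4}$, and for gradient mappings like $k^{1/2}$ in any dimension. For general monotone mappings, weak convergence in $L^2$ is guaranteed exactly when $r_k=O(\log k)$, and dimension-free decay of the relative residual exactly when $r_k=o(\log k)$.

These statements concern all errors that the criterion accepts, so a particular inner solver may tolerate faster growth. The necessity proof in Theorem 2.1(c) uses a nonatomic measure. In $\ell^2$ the condition $r_k=O(\log k)$ is sufficient, but we have not determined whether it is necessary there.
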